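# The Cost of Unnesting Certainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** When an agent has one fixed probability function, every formula about certainty is equivalent to one without nesting. We determine the cost of reducing the nesting to depth $d$. For formulas with $n$ occurrences of the certainty operator and $1\le d\le\log n$, the worst-case number of occurrences required is $2^{(d!\,n)^{1/d}}$, up to a factor polynomial in $n$. If repeated subformulas of the result are counted once, it is $2^{n^{1/d}}$, with the same accuracy. Thus the least depth attainable at polynomial cost is $\Theta(\log n)$ under the first measure and $\Theta(\log n/\log\log n)$ under the second. The lower bounds hold even if the shallower formula may use arbitrary polynomial inequalities between probabilities. The results apply to the single-agent logics KD45 and S5. We take the biconditional as primitive, but both thresholds, and both estimates for fixed $d$, also hold without it.

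## 1 Introduction

Logics of knowledge and probability let an agent reason about her own beliefs. Halpern [Hal89] showed that, given one fixed probability function, *certainty* (having probability 1) is axiomatized by KD45, and by S5 if every world has positive probability. From this and the classical normal form for these logics (see, for example, [MH95]), he concluded that every formula about certainty has an equivalent without nested operators [Hal89, Corollary 4.5].

The usual translation is exponential. One might hope to do better by leaving a few levels of nesting in place. One might also translate into a richer language, such as that of [FHM90], where probabilities can be added and multiplied. In this paper we determine how much the first idea gains, and show that the second gains at most a polynomial factor in the worst case.

Let $F(n,d)$ be the least $s$ such that every certainty formula with at most $n$ operator occurrences has an equivalent of depth at most $d$ with at most $s$ occurrences. Define $G(n,d)$ in the same way, but count identical subformulas of the new formula only once. With the biconditional among the connectives, we prove that for all $n\ge2$ and $d\ge1$,

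$$\frac{2^{(d!\,n)^{1/d}}}{16^d\,n}\le F(n,d)\le 2^d n\,2^{(d!\,n)^{1/d}},
\qquad
\frac{2^{n^{1/d}}}{4}\le G(n,d)\le n\,2^{n^{1/d}}. \tag{1}$$

For example, reaching depth two costs about $2^{\sqrt{2n}}$ without sharing and $2^{\sqrt n}$ with it. The lower bounds are witnessed by formulas of depth at most $d+1$, so removing one level can be essentially as expensive as removing any number of levels. They hold even against formulas that use polynomial inequalities, with no charge for degrees, coefficients, or Boolean connectives.

Several earlier papers bear on this question. Gottlob [Got95] related formulas of Carnap's modal logic to trees of oracle queries. Berkholz, Kuske, and Schwarz [BKS25] showed, by balancing formulas in the manner of Spira [Spi71], that the choice of connectives affects size in S5 only polynomially. Balancing gives logarithmic depth at polynomial cost. We show that no smaller order of depth is possible, even if only modal operators count towards depth. The succinctness bounds of [FHIK13, BKS25, Pfa26] compare different sets of operators or connectives, and [IIMM23] compares the expressive power of probability languages. We know of no earlier tight trade-off between depth and size for KD45, S5, or these probability logics.

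In complexity theory, hierarchies for rounds of interaction are known for communication [NW93] and for linear queries [CG17, ACK20]. Those results are the closest relatives of our bound on $G$. Our hard formulas are a version of the tree evaluation problem [CMW+12]. The contrast between $F$ and $G$ resembles that between bounded-depth formulas and circuits for parity [Ros15, Hås86]. The arguments for parity do not apply here, since Boolean operations are free in our setting. We use a dimension argument, which also identifies the leading constant in the exponent.

Section 2 defines the languages and the measures of size, and Section 3 proves the upper bounds. Section 4 isolates the worlds on which the truth of a formula depends. We use this to prove the lower bound on $G$ in Section 5 and our main result, the lower bound on $F$, in Section 6. Section 7 treats other logics and connectives, and Section 8 concludes.

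## 2 Measuring probability formulas

Formulas are built from an infinite supply of primitive propositions and the constants *true* and *false*, using $\neg$, $\wedge$, $\Leftrightarrow$, and *weight formulas*

$$R(w(\theta_1),\dots,w(\theta_k)).$$

Here $k\ge1$, the $\theta_i$ are formulas, and $R\subseteq\mathbb R^k$ is defined by a finite Boolean combination of polynomial inequalities with real coefficients. We call this language $\mathcal L^A$, and treat $\vee$ and $\Rightarrow$ as the usual abbreviations. Restricting $R$ to linear inequalities with integer coefficients gives the language $\mathcal L^P$ of [Hal89]. Allowing only $w(\theta)=1$, written $\mathit{Cert}(\theta)$, gives $\mathcal L^C$.

A *probability structure* $N=(S,\pi,pr)$ consists of a countable set of states, a truth assignment $\pi(s)$ for each state, and a discrete probability function on $S$. The term $w(\theta)$ denotes the probability of the set of states satisfying $\theta$. A weight formula is true if the tuple denoted by its terms lies in $R$. Note that *a weight formula has the same truth value at all states of a structure*.

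Two formulas are *equivalent* if they agree at every state of every probability structure. They are *weakly equivalent* if they agree at every state of every finite structure in which all states have positive probability. Our upper bounds give equivalence, while our lower bounds assume only weak equivalence.

The *depth* of $\varphi$ is the greatest number of nested occurrences of $w$ in it. Its *size* $|\varphi|$ is the total number of occurrences of $w$. Let $\Theta(\varphi)$ be the set of formulas $\theta$ such that $w(\theta)$ occurs anywhere in $\varphi$. The *shared size* $\|\varphi\|$ is the cardinality of $\Theta(\varphi)$. Thus $F$ and $G$ measure the size and shared size of translations within $\mathcal L^C$.

Logarithms are to base 2. Throughout, $n\ge2$, $d\ge1$, and

$$\lambda=(d!\,n)^{1/d},\qquad\text{so that}\qquad (d/e)\,n^{1/d}\le\lambda\le d\,n^{1/d}.$$

## 3 Reducing the depth

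Let $\alpha$ be an occurrence of a weight formula in $\varphi$, and let $\varphi_1$ and $\varphi_0$ result from replacing it by *true* and *false*. Since the truth of $\alpha$ does not depend on the state, $\varphi$ is equivalent to

$$(\alpha\wedge\varphi_1)\vee(\neg\alpha\wedge\varphi_0). \tag{2}$$

This familiar expansion removes nesting from all three languages.[^1] The issue is where to apply it.

[^1]: It is remarked after Corollary 4.5 of [Hal89] that $w(w(p)\ge1/2)<1/3$ has no unnested equivalent. That remark requires the probability function to vary with the state. With one fixed function, the formula is equivalent to $w(p)<1/2$.

**Theorem 3.1:** *In each of $\mathcal L^C$, $\mathcal L^P$, and $\mathcal L^A$, every formula of size at most $n$ has an equivalent of depth at most $d$ and size at most $2^{\lambda+d}n$.*

**Proof:** We show by induction on $L\ge0$, for all $h\ge0$, that if $|\varphi|<\binom Lh$, then $\varphi$ has an equivalent of depth at most $h$ and size at most $2^L|\varphi|$.

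There is nothing to prove if $|\varphi|=0$. Otherwise $1\le h<L$. Put $t=\binom{L-1}{h-1}$. If all weight subformulas have size less than $t$, apply the induction hypothesis for $(L-1,h-1)$ to each maximal one.

In the remaining case, choose an innermost occurrence $\alpha$ of a weight formula with $|\alpha|\ge t$. Apply the hypothesis for $(L-1,h-1)$ to each maximal weight formula strictly inside $\alpha$. This gives an equivalent of $\alpha$ of depth at most $h$ and size at most $2^{L-1}|\alpha|$. The formulas $\varphi_0$ and $\varphi_1$ have size

$$|\varphi|-|\alpha|<\binom Lh-\binom{L-1}{h-1}=\binom{L-1}{h}.$$

So each has an equivalent of depth at most $h$ and size at most $2^{L-1}(|\varphi|-|\alpha|)$. Substituting these equivalents in (2) gives size at most $2^L|\varphi|$, which completes the induction.

Now take $h=d$ and $L=\lfloor\lambda\rfloor+d$. Then $\binom Ld\ge(\lfloor\lambda\rfloor+1)^d/d!>n$. ∎

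If subformulas can be shared, a different choice of expansions does better.

**Theorem 3.2:** *In each of the three languages, every formula of size at most $n$ has an equivalent of depth at most $d$ and shared size at most $n2^{n^{1/d}}$.*

**Proof:** Put $m=n^{1/d}$. The *level* of an occurrence $\alpha$ of a weight formula is the least integer $\ell\ge1$ with $|\alpha|\le m^\ell$. Then $\ell\le d$ and $|\alpha|\ge m^{\ell-1}$. The *children* of $\alpha$ are the maximal occurrences of weight formulas strictly inside it. Let $\beta_1,\dots,\beta_k$ be the children of the same level as $\alpha$. Since $km^{\ell-1}<|\alpha|\le m^\ell$, we have $k<m$.

Working from the inside out, define

$$\alpha^*=\bigvee_{a\in\{0,1\}^k}\Big(\alpha_a\wedge\bigwedge_{a_i=1}\beta_i^*\wedge\bigwedge_{a_i=0}\neg\beta_i^*\Big).$$

Here $\alpha_a$ results from $\alpha$ by replacing each $\beta_i$ by the truth value $a_i$, and every other child $\gamma$ by $\gamma^*$. By induction, $\alpha^*$ is equivalent to $\alpha$ and has depth at most the level of $\alpha$.

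Replace each maximal weight formula $\alpha$ of the given formula by $\alpha^*$. Every weight subformula of the result is one of the formulas $\alpha_a$ constructed along the way. Hence each original occurrence of $w$ accounts for at most $2^m$ distinct terms. ∎

## 4 What a formula can notice

A single probability can encode exactly which worlds are present in a structure. To prevent a formula from exploiting this, we give the worlds probabilities of very different orders of magnitude, in the spirit of lexicographic probability [BBD91].

Fix $\psi\in\mathcal L^A$ and an ordered set $\Omega=\{0,1,\dots,M\}$ of *worlds*, each with a truth assignment. A *state set* is a subset of $\Omega$ containing 0. Let $\kappa\ge2$ be an integer larger than the degree of every polynomial used in $\psi$. For small $\epsilon>0$, put $\epsilon_x=\epsilon^{\kappa^x}$. Each state set $X$ then determines a structure $N_X$ with states $X$, where

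$$pr_X(x)=\epsilon_x\quad(x\ne0),\qquad pr_X(0)=1-\sum_{x\in X\setminus\{0\}}\epsilon_x.$$

We take $\epsilon$ small enough that all these probabilities are positive.

Given vectors $v=(v_x)_{x\in\Omega}$, let $B(v,X)$ consist of those $x\in X\setminus\{0\}$ for which $v_x$ lies outside the affine hull of $\{v_y:y\in X,\ y<x\}$.

**Lemma 4.1:** *The following holds for all sufficiently small $\epsilon$. Let $R\subseteq\mathbb R^k$ be a relation used in $\psi$, let $v_x\in\{0,1\}^k$ for $x\in\Omega$, and suppose that $B(v,X)=B(v,Y)$. Then*

$$\sum_{x\in X}pr_X(x)v_x\in R\quad\text{iff}\quad\sum_{x\in Y}pr_Y(x)v_x\in R.$$

**Proof:** Write $B=B(v,X)$. For nonzero $x\in X\setminus B$, the vector $v_x-v_0$ is a linear combination of the vectors $v_y-v_0$ with $y\in B$ and $y<x$. The coefficients do not depend on $\epsilon$, and $\epsilon_x/\epsilon_y\to0$ as $\epsilon\to0$. Therefore

$$\sum_{x\in X}pr_X(x)v_x=v_0+\sum_{y\in B}z_y(v_y-v_0),\qquad z_y=(1+o(1))\epsilon_y.$$

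Let $f$ be one of the polynomials defining $R$, and regard $f(v_0+\sum_{y\in B}z_y(v_y-v_0))$ as a polynomial in the $z_y$. This polynomial depends on $X$ only through $B$. A monomial $\prod z_y^{e_y}$ has value $(1+o(1))\epsilon^{\sum e_y\kappa^y}$, and distinct monomials give distinct powers of $\epsilon$, because every $e_y<\kappa$.

So either the polynomial is zero, or its sign for small $\epsilon$ is that of the coefficient of the monomial with the least power. In both cases $X$ and $Y$ give the same sign. There are finitely many choices of $f$, $v$, $X$, and $Y$, so one bound on $\epsilon$ serves for all. ∎

Fix such an $\epsilon$. For each subformula $\theta$ of $\psi$, define $[\theta]_X:\Omega\to\{0,1\}$ by evaluating primitive propositions at the given world, weight formulas in $N_X$, and connectives as usual. For $x\in X$, the value $[\theta]_X(x)$ is the truth value of $\theta$ at $x$ in $N_X$. It is also defined when $x\notin X$.

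For a subformula $\chi$ of $\psi$, the *profile* of $x$ with respect to $\chi$ and $X$ is the vector $([\theta]_X(x))_{\theta\in\Theta(\chi)}$. We say that $\chi$ *notices* a world $x\ne0$ in $X$ if the profile of $x$ lies outside the affine hull of the profiles of the worlds $y\in X$ with $y<x$. Let $Q_\chi(X)\subseteq\Omega$ be the set of noticed worlds. A formula may notice an absent world, and a formula of depth 0 notices nothing.

The next lemma says that unnoticed worlds can be added or removed, any number at a time.

**Lemma 4.2:** *Let $\chi$ be a subformula of $\psi$, and let $X$ and $Y$ be state sets.*

1. *If $X\cap Q_\chi(X)=Y\cap Q_\chi(X)$, then $[\theta]_X=[\theta]_Y$ for every subformula $\theta$ of $\chi$, including $\chi$ itself.*
2. *If $X$ and $Y$ differ only at $x$, then $x\in Q_\chi(X)$ iff $x\in Q_\chi(Y)$.*

**Proof:** We prove part 1 by induction on $\theta$. The only nontrivial case is $\theta=R(w(\theta_1),\dots,w(\theta_k))$. By the induction hypothesis, the vector $v_x=([\theta_i]_X(x))_{i\le k}$ is unchanged when $X$ is replaced by $Y$.

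We claim that, for each $x\ge1$, the sets $\{v_y:y\in X,\ y<x\}$ and $\{v_y:y\in Y,\ y<x\}$ have the same affine hull. This is clear for $x=1$. Suppose that it holds for $x$. If $v_x$ lies in the common hull, then $x$ enlarges neither hull and belongs to neither $B(v,X)$ nor $B(v,Y)$. Otherwise $x\in Q_\chi(X)$, since the vectors $v_y$ are projections of the profiles. In that case $x$ belongs to both of $X$ and $Y$ or to neither.

This proves the claim, and also shows that $B(v,X)=B(v,Y)$. The terms of $\theta$ denote the tuple $\sum_{x\in X}pr_X(x)v_x$ in $N_X$, and similarly in $N_Y$. Lemma 4.1 now gives $[\theta]_X=[\theta]_Y$.

For part 2, suppose that $x\notin Q_\chi(X)$. By part 1, all profiles are the same for $X$ and $Y$. The two sets have the same members below $x$, so $x\notin Q_\chi(Y)$. The converse is symmetric. ∎

## 5 Formulas that resist unnesting

Our hard formulas describe a tree of lookup tables. The answers obtained at the children of a node form an address, and the node asks whether the world at that address has positive probability.

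A *pattern of height $d$* is a finite ordered tree with root $\rho$ and all leaves at distance $d$ from $\rho$, together with a nonempty set of *addresses* $A_u\subseteq\{0,1\}^{\deg(u)}$ for each node $u$. Here $\deg(u)$ is the number of children of $u$, which we call $u_1,\dots,u_{\deg(u)}$. Leaves have height 0, and their only address is the empty string. Define

$$\varphi_u=\neg\mathit{Cert}\,\neg\Big(r_u\wedge\bigwedge_{j=1}^{\deg(u)}(p_j\Leftrightarrow\varphi_{u_j})\Big), \tag{3}$$

where the $r_u$ and $p_j$ are distinct primitive propositions. Then $\varphi_\rho$ has depth $d+1$, and its size is the number of nodes.

Let $\Omega$ consist of 0, followed in any fixed order by the pairs $(u,a)$ with $a\in A_u$. We call $(u,a)$ a *world of $u$*. The propositions true there are $r_u$ and those $p_j$ for which the $j$th bit of $a$ is 1. No proposition is true at 0. Given a formula $\psi$, we apply Section 4 to $\psi$ and this $\Omega$.

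Suppose that we choose an address $a_u\in A_u$ at each node. Call $c_u=(u,a_u)$ the *critical world* of $u$. We make these addresses correct by deleting critical worlds. The worlds to be deleted below $u$ are given recursively by

$$D_u=\bigcup_jD_{u_j}\ \cup\ \{c_{u_j}:\text{the $j$th bit of $a_u$ is }0\}.$$

**Lemma 5.1:** *If $\psi$ is weakly equivalent to $\varphi_\rho$, then $c_\rho\in Q_\psi(\Omega\setminus D_\rho)$ for every choice of addresses.*

**Proof:** Let $X=\Omega\setminus D_\rho$, and let $Y$ be either $X$ or $X\setminus\{c_\rho\}$. We show by induction on height that $\varphi_u$ is true in $N_Y$ iff $c_u\in Y$. By the induction hypothesis and the definition of $D_\rho$, the truth values of the formulas $\varphi_{u_j}$ spell out $a_u$. So $c_u$ is the only world that satisfies the conjunction in (3), and it has positive probability exactly when it belongs to $Y$.

It follows that $\psi$ is true at state 0 of $N_X$ and false at state 0 of $N_{X\setminus\{c_\rho\}}$. By Lemma 4.2(1), $c_\rho\in Q_\psi(X)$. ∎

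If $\psi$ has few distinct terms, we can choose the addresses so that it always stays one level behind.

**Proposition 5.2:** *For a pattern of height $d$, if $\psi\in\mathcal L^A$ has depth at most $d$ and is weakly equivalent to $\varphi_\rho$, then $\|\psi\|\ge\min|A_u|$, where $u$ ranges over the nodes that are not leaves.*

**Proof:** Suppose not. We choose addresses in order of height. Once those of height at most $h$ are chosen, let $X_h$ result from $\Omega$ by removing the sets $D_u$ for all $u$ of height $h$. Thus $X_h$ contains every world of every node of height at least $h$. We maintain the following condition: no subformula of $\psi$ of depth at most $h$ notices, in $X_h$, the critical world of a node of height $h$. This holds for $h=0$.

Assume it for some $h<d$. Let $\Theta'$ consist of the members of $\Theta(\psi)$ of depth at most $h$, and assign to each world $x$ the vector $([\theta]_{X_h}(x))_{\theta\in\Theta'}$. Let $u$ have height $h+1$. The vectors of 0 and of the worlds of $u$ are affinely dependent, since there are $|A_u|+1$ of them and $|\Theta'|<|A_u|$. We can therefore choose $a_u$ so that the vector of $c_u$ lies in the affine hull of the vectors of 0 and the earlier worlds of $u$.

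The resulting $X_{h+1}$ differs from $X_h$ only at critical worlds of nodes of height $h$. By Lemma 4.2(1), $[\theta]_{X_{h+1}}=[\theta]_{X_h}$ for all $\theta\in\Theta'$. Every subformula $\chi$ of depth at most $h+1$ has $\Theta(\chi)\subseteq\Theta'$, so it does not notice $c_u$ in $X_{h+1}$.

At $h=d$, the condition contradicts Lemma 5.1. ∎

**Theorem 5.3:** *There is a formula of $\mathcal L^C$, of size at most $n$ and depth at most $d+1$, such that every weakly equivalent formula of $\mathcal L^A$ of depth at most $d$ has shared size at least $2^{n^{1/d}}/4$.*

**Proof:** Put $m=\lfloor n^{1/d}\rfloor-1$, so that $2^m>2^{n^{1/d}}/4$. If $m=0$, take $\mathit{Cert}(p)$. Otherwise apply Proposition 5.2 to the complete $m$-ary tree of height $d$ with all addresses allowed. It has at most $(m+1)^d\le n$ nodes. ∎

## 6 Counting occurrences

Without sharing, a regular tree is not the hardest case. To see why, take $d=2$ and a root with $L$ children. We can flatten the first $j$ children and apply (2) to the others. If the first $j$ children have degree at most $k$, this costs about $2^k\cdot2^{L-j}$. For every such strategy to cost $2^L$, the $j$th child needs degree only $j$, so about $L^2/2$ nodes suffice. We now show that, after a small adjustment of the degrees, no formula does much better than these strategies.

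Call a pattern *steep* if every node $u$ of height at least 2 satisfies

$$\sum_{j=1}^{\deg(u)}\frac{2^{j-1}}{|A_{u_j}|}\le1. \tag{4}$$

It is convenient to replace size by the quantity

$$\mathit{ch}(\chi)=\sum_{\theta\in\Theta(\chi)}(1+\mathit{ch}(\theta)).$$

By induction, $\mathit{ch}(\chi)$ is at most the number of nonempty chains of occurrences of $w$ in $\chi$, each lying in the argument of the one before. If $\chi$ has depth at most $d$, an occurrence lies within at most $d-1$ others, so it ends at most $2^{d-1}$ chains. Hence

$$\mathit{ch}(\chi)\le2^{d-1}|\chi|. \tag{5}$$

**Lemma 6.1:** *Let $u$ be a node of height $h$ in a steep pattern, and let $\chi$ be a subformula of $\psi$ of depth at most $h$. Let $Z\subseteq\Omega\setminus\{0\}$ be a fixed set containing no world of $u$ or of its descendants. If the addresses at $u$ and its descendants are chosen independently and uniformly, then*

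$$\Pr\big[c_u\in Q_\chi(\Omega\setminus(Z\cup D_u))\big]\le\frac{\mathit{ch}(\chi)}{|A_u|}.$$

**Proof:** We use induction on $h$. If $h=0$, then $\chi$ notices nothing. Let $h\ge1$ and $L=\deg(u)$. For the moment, fix the addresses at the proper descendants of $u$. For every $b\in\{0,1\}^L$, whether or not it is an address, put

$$X(b)=\Omega\setminus\Big(Z\cup\bigcup_jD_{u_j}\cup\{c_{u_j}:b_j=0\}\Big).$$

Let $H=\{b\in A_u:(u,b)\in Q_\chi(X(b))\}$. The event in the lemma is that $a_u\in H$. Since $H$ does not depend on $a_u$, it suffices to show that $\mathbb E|H|\le\mathit{ch}(\chi)$.

For $\theta\in\Theta(\chi)$, let $\nu(\theta)$ be the number of distinct functions $[\theta]_{X(b)}$ as $b$ ranges over $\{0,1\}^L$. We first show that

$$|H|\le\sum_{\theta\in\Theta(\chi)}\nu(\theta). \tag{6}$$

Let $b\in H$, and consider profiles with respect to $\chi$ and $X(b)$. Since $(u,b)$ is noticed, some affine function of the profile gives a function $f_b:\Omega\to\mathbb R$ that is nonzero at $(u,b)$ and vanishes at all earlier members of $X(b)$. These include 0 and all earlier worlds of $u$. The matrix $(f_b(u,b'))_{b,b'\in H}$ is therefore triangular with nonzero diagonal, so the $f_b$ are linearly independent. Since $f_b(0)=0$, each $f_b$ is a linear combination of the functions

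$$x\mapsto[\theta]_{X(b)}(x)-[\theta]_{X(b)}(0),\qquad\theta\in\Theta(\chi).$$

As $b$ varies, there are at most $\sum_\theta\nu(\theta)$ such functions in all. This proves (6).

Next we bound $\nu(\theta)$. Put $J(b)=\{j:c_{u_j}\in Q_\theta(X(b))\}$. By Lemma 4.2(1), every $b'$ that agrees with $b$ on $J(b)$ satisfies $[\theta]_{X(b')}=[\theta]_{X(b)}$. Partition $\{0,1\}^L$ into classes according to this function. The class of $b$ has at least $2^{L-|J(b)|}$ members, and the number of classes is the sum over $b$ of the reciprocal of the size of the class of $b$. Thus

$$\nu(\theta)\le2^{-L}\sum_b2^{|J(b)|}\le1+2^{-L}\sum_b\sum_{j\in J(b)}2^{j-1}. \tag{7}$$

The second inequality holds because $2^{|J|}=1+\sum_{i=1}^{|J|}2^{i-1}$, and the $i$th smallest member of $J$ is at least $i$.

Finally, let the addresses below $u$ be random again. Fix $b$ and $j$, and condition on the addresses in the subtrees of the children other than $u_j$. Then

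$$X(b)\cup\{c_{u_j}\}=\Omega\setminus(Z'\cup D_{u_j})$$

for a fixed set $Z'$ containing no world of $u_j$ or of its descendants. By Lemma 4.2(2), restoring $c_{u_j}$ does not affect whether $\theta$ notices it. Since $\theta$ has depth at most $h-1$, the induction hypothesis gives

$$\Pr[j\in J(b)]\le\mathit{ch}(\theta)/|A_{u_j}|.$$

This holds under each conditioning, and hence unconditionally. Taking expectations in (7), we get

$$\mathbb E\,\nu(\theta)\le1+\mathit{ch}(\theta)\sum_j\frac{2^{j-1}}{|A_{u_j}|}\le1+\mathit{ch}(\theta).$$

The last step uses (4) if $h\ge2$, and $\mathit{ch}(\theta)=0$ if $h=1$. Summing over $\theta$ and applying (6) gives $\mathbb E|H|\le\mathit{ch}(\chi)$. ∎

If $\psi$ is weakly equivalent to $\varphi_\rho$, then by Lemma 5.1 the probability in Lemma 6.1 is 1 for $u=\rho$, $\chi=\psi$, and $Z=\emptyset$. Together with (5), this gives

**Corollary 6.2:** *For a steep pattern of height $d$, every formula of $\mathcal L^A$ of depth at most $d$ that is weakly equivalent to $\varphi_\rho$ has size at least $|A_\rho|/2^{d-1}$.*

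It remains to find a steep pattern with few nodes and a root of large degree.

**Theorem 6.3:** *There is a formula of $\mathcal L^C$, of size at most $n$ and depth at most $d+1$, such that every weakly equivalent formula of $\mathcal L^A$ of depth at most $d$ has size at least $2^\lambda/(16^dn)$.*

**Proof:** Put

$$q=\lceil(\log n)/d\rceil,\qquad g=2^q,\qquad L=\lfloor\lambda\rfloor-2d-1-(d-1)q.$$

Then $g\ge2$ and $\lambda\le dg$. Since $(d-1)q\le dq-1<\log n+d-1$, we have

$$2^{L-d+1}>2^\lambda/(16^dn). \tag{8}$$

If $L\le0$, the claimed bound is less than 1, and $\mathit{Cert}(p)$ suffices.

Otherwise, build a pattern of height $d$ in which all addresses are allowed and the root has degree $L$. If a node of height at least 2 has degree $k$, give its $j$th child degree

$$j+q+\lfloor(k-j)/g\rfloor.$$

This pattern is steep, since the sum in (4) is at most $\sum_{t\ge0}2^{-1-q-\lfloor t/g\rfloor}=1$.

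To count the nodes, consider a path of length $k$ from the root, where $1\le k\le d$. Suppose that its $i$th step goes from a node of degree $L_{i-1}$ to child number $j_i$, and put $t_i=L_{i-1}-j_i\ge0$. The sequence $(t_1,\dots,t_k)$ determines the path. For $i<k$ we have $L_i\le L_{i-1}+q-(1-1/g)t_i$, and also $t_k\le L_{k-1}$. Therefore

$$(1-1/g)\sum_{i=1}^kt_i\le L+(d-1)q\le\lambda-2d-1\le(1-1/g)(\lambda-d-1),$$

where the last step uses $\lambda\le dg$. So $\sum t_i\le T$, where $T=\lfloor\lambda\rfloor-d-1$. The number of nodes is thus at most

$$\sum_{k=0}^d\binom{T+k}{k}=\binom{T+d+1}{d}\le\frac{\lambda^d}{d!}=n. \tag{9}$$

The theorem now follows from Corollary 6.2 and (8). ∎

This completes the proof of (1). We can now read off how much nesting must remain if the translation is to be of polynomial size.

**Corollary 6.4:** *Let the depth $d=d(n)\ge1$ depend on $n$.*

1. *$F(n,d)$ is bounded by a polynomial in $n$ iff $d=\Omega(\log n)$.*
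2. *$G(n,d)$ is bounded by a polynomial in $n$ iff $d\ge\log n/(\log\log n+O(1))$.*

*Both statements remain true if the translation may use $\mathcal L^A$ and need only preserve weak equivalence.*

**Proof:** Suppose that $d\ge\delta\log n$ for a constant $\delta>0$. Apply Theorem 3.1 with depth $\lceil\delta\log n\rceil$, for which $\lambda\le2^{1/\delta}\lceil\delta\log n\rceil=O(\log n)$.

If there is no such $\delta$, then $x=(\log n)/d$ tends to infinity along a subsequence. Along it, $\lambda/\log n\ge2^x/(ex)\to\infty$, while eventually $16^dn\le n^5$. So the bound of Theorem 6.3 is superpolynomial.

For part 2, Theorems 3.2 and 5.3 show that the cost is polynomial iff $n^{1/d}=O(\log n)$, which is the stated condition. ∎

## 7 Extensions

Our results transfer directly to knowledge and belief. By Theorems 4.1 and 4.4 of [Hal89], when $\mathit{Cert}$ is read as the modal operator, a formula of $\mathcal L^C$ is provable in KD45 iff it is valid in all probability structures. It is provable in S5 iff it is valid in those where every state has positive probability. So the equivalences of Section 3 for $\mathcal L^C$ are provable in KD45, and equivalence in S5 implies weak equivalence.

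**Corollary 7.1:** *The bounds (1) and the thresholds of Corollary 6.4 hold for provable equivalence in every single-agent modal logic between KD45 and S5.*

Counting all symbols would make little difference. If each proposition is one symbol, the formulas (3) of size at most $n$ have length $O(n)$. In the other direction, the induction in Theorem 3.1 goes through for the length of $\mathcal L^C$ formulas if each operator is charged a constant extra amount, to pay for the connectives and constants introduced by (2). That translation therefore multiplies length by $O(2^{\lambda+d})$.

The biconditional needs more care. It is not primitive in [Hal89], and expanding it in (3) can multiply the size by $2^d$, which would lose the constant in the exponent. We avoid this by restricting the addresses.

**Theorem 7.2:** *Suppose that $\Leftrightarrow$ is removed from $\mathcal L^C$. Theorems 3.1 and 3.2 and Corollary 6.4 still hold. Theorem 5.3 holds with the bound $2^{n^{1/d}}/(4n)$. For each fixed $d$, Theorem 6.3 holds with the bound $\Omega(2^\lambda/n^2)$.*

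**Proof:** The translations of Section 3 introduce no biconditionals.

For the lower bounds, let the addresses at a node of degree $k$ be the strings with exactly $\lfloor k/2\rfloor$ ones. There are at least $2^k/(k+1)$ of them. Replace $p_j\Leftrightarrow\varphi_{u_j}$ in (3) by $p_j\Rightarrow\varphi_{u_j}$. When the truth values at the children spell out $a_u$, the new conjunction holds at $(u,a)$ iff $a\le a_u$ coordinatewise, and this forces $a=a_u$. So Lemma 5.1 still holds. Proposition 5.2 and Corollary 6.2 use (3) only through that lemma. In particular, the tree of Theorem 5.3 gives the bound $2^m/(m+1)\ge2^{n^{1/d}}/(4n)$.

Now fix $d$ and let $n$ be large. Put $q=\lceil2\log\lambda\rceil$ and $T=\lfloor\lambda\rfloor-d-1$. Give the root degree $L=T-(d-1)q$, and give the $j$th child of each node of height at least 2 degree $j+q$. All degrees are at most $T<\lambda-1$. The sum in (4) thus has fewer than $\lambda$ terms, each at most $\lambda/2^{q+1}\le1/(2\lambda)$, so the pattern is steep. In the notation of Theorem 6.3, $L_i=L_{i-1}+q-t_i$. Hence $\sum t_i\le T$, and (9) applies. Corollary 6.2 gives size at least

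$$\frac{2^L}{\lambda\,2^{d-1}}=\Omega\Big(\frac{2^\lambda}{\lambda^{2d-1}}\Big)=\Omega\Big(\frac{2^\lambda}{n^2}\Big).$$

Part 2 of Corollary 6.4 follows as before. For part 1, suppose that $d=o(\log n)$ along a subsequence. Apply Theorem 6.3 with $n'=\lfloor n/2^d\rfloor=n^{1-o(1)}$, and expand the biconditionals. The resulting formula has size at most $n$. Its cost at depth $d$ is superpolynomial in $n'$, and hence in $n$. ∎

## 8 Conclusions

With one fixed probability function, nesting adds no expressive power to the language of certainty. We have shown that each further level of nesting, at any constant depth, nevertheless permits a superpolynomial saving in size, and we have determined the worst-case saving up to a polynomial factor. Arithmetic on probabilities does not make up for a missing level. Sharing subformulas helps by a precise amount: at fixed depth $d$, it divides the exponent asymptotically by $(d!)^{1/d}$.

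We have not determined the polynomial factors in (1). Also, the assumption that weight formulas are defined by polynomials enters our proofs only through Lemma 4.1. We do not know whether Theorem 6.3 holds when arbitrary relations between probabilities are allowed.
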